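# Model Selection from Multiple Data Records: The Exact Detection Threshold When the Noise Is an Unknown Lipschitz Function of a Gaussian Vector

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A large signal matrix of fixed, unknown rank is observed in $M\ge2$ independent data records. The noise is an unknown zero-mean Lipschitz function of a Gaussian vector, so it may be non-Gaussian and dependent across both sensors and time. Its level is measured by a number $\nu$ determined by its covariance. A spectral rule is derived that, with probability tending to one, never overestimates the rank and counts every signal whose energy exceeds $\nu/(M-1)$ by a prescribed margin. The rule needs only an upper bound on the normalized Lipschitz constant. The threshold is exact when the matrix dimensions are comparable and this bound is not too small: below it, there is a noise law in the class under which no test is consistent, even if the law is known. For white Gaussian noise the threshold is $\nu/M$. The worst-case cost of giving up that model is therefore exactly one data record.**

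## I. Introduction

Determining the number of signals in multichannel data is a basic model selection problem [22]. Classical solutions assume white Gaussian noise. When the noise has unknown structure, a strong direction in the data may be either a signal or an interference, and a single record cannot decide which. Repeated records can, because the signals recur and the noise does not.

Djurić and Kay [9] studied model selection from $M$ such records, with known nested signal subspaces and white Gaussian noise of known variance. They used some records for estimation and the others for validation, and averaged over all partitions. The resulting data term contains every crosscorrelation between distinct records and no autocorrelation. They asked how many records should be spent on estimation, recommended one, and pointed to more realistic models as the next step.

The absence of autocorrelations suggests that repeated records might replace the noise model altogether. In this paper we determine the cost of doing so. The signal subspaces are unknown, the rank and $M$ are fixed, and the dimensions grow. The noise is any zero-mean Lipschitz function of a Gaussian vector. No independence, stationarity, separability, or rotational invariance is assumed within a record.

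We extend the crosscorrelations of [9] to long products in which no record is adjacent to itself. This gives a rule that detects signals of energy $s^2$ whenever $(M-1)s^2$ exceeds the noise level $\nu$ by a fixed margin (Theorems 1 and 2). For comparable dimensions and a sufficiently large Lipschitz bound, we then prove that no rule is consistent over the class when $(M-1)s^2<\nu$ (Theorem 3). The closest earlier results [2], [8] treat two records whose noise has independent entries, up to a finite-rank modification. The main new tool is a bound, with the correct exponential rate, on products of independent matrices that satisfy only the Lipschitz condition.

Section II states the problem. Section III considers two records and estimates the noise level, and Section IV gives the rule for $M$ records. Optimality is proved in Section V. Sections VI and VII contain comparisons and conclusions.

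## II. Problem Formulation

We observe real $p\times N$ matrices
$$Y_j=S+E_j,\qquad j=1,\dots,M, \tag{1}$$
where $S$ is deterministic, with unknown rank $m\ge0$ and unknown singular vectors. Put $n=p+N$. The operator, Frobenius, and Euclidean norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$, and $|\cdot|$.

*Assumption 1:* $E_j=\Phi(g_j)$, where the $g_j$ are independent standard Gaussian vectors of any finite dimension, $\mathbb E\Phi(g_1)=0$, and
$$\|\Phi(g)-\Phi(g')\|_F\le Kn^{-1/2}|g-g'|. \tag{2}$$

The map $\Phi$ is unknown. Assumption 1 covers every centered Gaussian noise whose $pN\times pN$ covariance matrix has norm at most $K^2/n$. Up to a change of $K$, it is preserved by Lipschitz nonlinear filtering followed by centering. It also covers centered uniformly log-concave laws on this scale [6].

Define the *noise level*
$$\nu_n=\|\mathbb E(E_1\otimes E_1)\|=\max_{\|W\|_F=1}\|\mathbb E(E_1WE_1^T)\|_F. \tag{3}$$
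For white noise of variance $\sigma^2/n$, it equals $\sigma^2\sqrt{pN}/n$. For independent entries, it is the norm of the matrix of variances. For a separable covariance $n^{-1}\Sigma_1\otimes\Sigma_2$, it is $\|\Sigma_1\|_F\|\Sigma_2\|_F/n$.

*Assumption 2:* As $n\to\infty$, the numbers $M\ge2$, $K$, and $m$ are fixed, $\nu_n\to\nu>0$, and the nonzero singular values of $S$ converge to finite limits $s_1\ge\dots\ge s_m>0$.

Otherwise $\Phi$ and $S$ may vary arbitrarily with $n$. We call $s_i^2$ the energy of the $i$th signal. The letter $C$ denotes constants independent of $n$, and $o_P(1)$ denotes a term that tends to zero in probability. Our task is to find $m$.

## III. The Case of Two Data Records

It is convenient to work with the symmetric $n\times n$ matrices
$$Z_j=\begin{pmatrix}0&Y_j\\Y_j^T&0\end{pmatrix},\qquad X_j=\begin{pmatrix}0&E_j\\E_j^T&0\end{pmatrix}.$$
Then $Z_j=X_j+U\Lambda U^T$, where $U$ has $2m$ orthonormal columns and $\Lambda$ is diagonal with entries tending to $\pm s_i$. For deterministic $W$, let
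$$\eta(W)=\mathbb E(X_1WX_1),\qquad \tau_k=n^{-1}\operatorname{tr}\eta^k(I),$$
where $\eta^k$ is the $k$th iterate of $\eta$.

*Property 1:* Under Assumption 1, for every $k\ge0$,
$$\nu_n^{k+1}\le\|\eta^{k+1}(I)\|\le K^2\tau_k\le K^2\nu_n^k. \tag{4}$$

*Proof:* On block diagonal matrices with the Frobenius inner product, $\eta$ is self-adjoint and has norm $\nu_n$. This gives $\tau_k\le\nu_n^k$. It also gives an eigenmatrix $W$ whose eigenvalue has modulus $\nu_n$. We can write $\eta^{k+1}(W)=\mathbb E(VWV^T)$, where $V$ is a product of independent copies of $X_1$. The Cauchy–Schwarz inequality then yields $\|\eta^{k+1}(W)\|\le\|W\|\,\|\eta^{k+1}(I)\|$, which proves the first inequality.

For unit vectors $y,y'$, the function $y'^TX_1y$ is $Kn^{-1/2}$-Lipschitz. The Gaussian Poincaré inequality [5] gives $\operatorname{Cov}(X_1y)\preceq K^2I/n$. Hence $y^T\eta(W)y\le K^2\operatorname{tr}(W)/n$ for $W\succeq0$. Take $W=\eta^k(I)$. ◇

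The crosscorrelation $Z_1Z_2$ is unbiased for $U\Lambda^2U^T$, whatever the noise law. Longer products such as $Z_1Z_2Z_1Z_2$ reuse the records, so independence alone does not control their bias. The Lipschitz condition does. Call a word $J=(j_1,\dots,j_\ell)\in\{1,\dots,M\}^\ell$ *reduced* if adjacent indices differ, and write $X_J=X_{j_1}\cdots X_{j_\ell}$.

*Proposition 1:* Under Assumptions 1 and 2, $\max_j\|X_j\|\le5K$ with probability tending to one. For every fixed reduced word $J$ of length $\ell\ge1$ and deterministic unit vectors $y,y'$,
$$y'^TX_Jy=o_P(1),\qquad n^{-1}\|X_J\|_F^2=\tau_\ell+o_P(1). \tag{5}$$

*Proof:* See Appendix A.

Two records therefore suffice to estimate the noise level. Define
$$\hat\nu=\Big(n^{-1}\|\underbrace{Z_1Z_2Z_1\cdots}_{\ell\text{ factors}}\|_F^2\Big)^{1/\ell}. \tag{6}$$

*Proposition 2:* Under Assumptions 1 and 2, for fixed $\ell$,
$$\nu\,(\nu/K^2)^{1/\ell}-o_P(1)\le\hat\nu\le\nu+o_P(1).$$

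*Proof:* Removing the signal changes the product in (6) by a matrix of rank at most $2m\ell$, whose norm is bounded with probability tending to one. Thus $\hat\nu^\ell=\tau_\ell+o_P(1)$ by (5). By (4), $\nu_n^{\ell+1}/K^2\le\tau_\ell\le\nu_n^\ell$. ◇

## IV. The Case of $M$ Data Records

Form the $Mn\times Mn$ matrix
$$\mathbf B=\begin{pmatrix}0&Z_1&\cdots&Z_1\\Z_2&0&\cdots&Z_2\\\vdots&\vdots&\ddots&\vdots\\Z_M&Z_M&\cdots&0\end{pmatrix}. \tag{7}$$
Its powers contain only products along reduced words. In particular, the blocks of $\mathbf B^2$ sum to $(M-1)\sum_{j\ne k}Z_jZ_k$, the matrix analogue of the data term in [9].

Let $A$ be the $M\times M$ matrix with zero diagonal and ones elsewhere, and let $\mathbf U=I_M\otimes U$. Denote by $\mathbf B_0$ the matrix (7) with $X_j$ in place of $Z_j$. Then
$$\mathbf B=\mathbf B_0+\mathbf U(A\otimes\Lambda)\mathbf U^T. \tag{8}$$

*Proposition 3:* Under Assumptions 1 and 2, for each $\nu'>\nu$ there is a constant $C$, independent of $\ell$, such that for every fixed $\ell\ge1$,
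$$\Pr\Big(\|\mathbf B_0^\ell\|\le C\ell\,[(M-1)\nu']^{\ell/2}\Big)\to1.$$

*Proof:* See Appendix A.

The eigenvalues of $A$ are $M-1$, once, and $-1$, with multiplicity $M-1$. Hence the eigenvalues of $A\otimes\Lambda$ converge to the list
$$\pm(M-1)s_i\ \text{ (once each)},\qquad \pm s_i\ \text{ ($M-1$ times each)},\qquad i=1,\dots,m. \tag{9}$$

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $t>\sqrt{(M-1)\nu}$ differ from all the moduli in (9). With probability tending to one, the eigenvalues of $\mathbf B$ of modulus greater than $t$, counted with algebraic multiplicity, can be paired with the members of (9) of modulus greater than $t$. The paired values differ by $o_P(1)$. Moreover, there is $c>0$ such that, with probability tending to one, every unit eigenvector $\psi$ for these eigenvalues satisfies $|\mathbf U^T\psi|\ge c$.

*Proof:* Choose $\nu'>\nu$ and $t_1$ with $\sqrt{(M-1)\nu'}<t_1<t$. By Proposition 3, there is a fixed $\ell$ for which $\|\mathbf B_0^\ell\|\le t_1^\ell$ and $\|\mathbf B_0\|\le C$ with probability tending to one. On this event, $\|\mathbf B_0^k\|\le Ct_1^k$ for all $k$. The series
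$$(zI-\mathbf B_0)^{-1}=\sum_{k\ge0}z^{-k-1}\mathbf B_0^k$$
is then dominated by a fixed geometric series on $|z|\ge t$.

By (5), $\mathbf U^T\mathbf B_0^k\mathbf U=o_P(1)$ for each $k\ge1$. Therefore, uniformly on $|z|\ge t$,
$$\frac{\det(zI-\mathbf B)}{\det(zI-\mathbf B_0)}=\det\big(I-(A\otimes\Lambda)\mathbf U^T(zI-\mathbf B_0)^{-1}\mathbf U\big)=\det\big(I-z^{-1}A\otimes\Lambda\big)+o_P(1).$$
Rouché's theorem gives the pairing. If $\mathbf B\psi=z\psi$ with $|z|>t$, then
$$\psi=(zI-\mathbf B_0)^{-1}\mathbf U(A\otimes\Lambda)\mathbf U^T\psi,$$
so $1\le C|\mathbf U^T\psi|$. ◇

The limits (9) do not depend on the noise. However, a strong signal produces several large eigenvalues, and a selection rule must count it only once.

Fix a margin $\delta>0$. Let $\chi(x)$ equal $0$ for $x\le1$, equal $1$ for $x\ge1+\delta$, and be linear in between. Put $f=\chi/2$ if $M=2$, and
$$f(x)=\sum_{k\ge0}(1-M)^k\,\chi\big(x/(M-1)^{2k}\big)\quad\text{if }M\ge3.$$
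The sum is locally finite. In both cases $f$ is continuous, vanishes on $[0,1]$, and satisfies
$$f(x)+(M-1)f\big(x/(M-1)^2\big)=\chi(x). \tag{10}$$
The estimator is
$$\hat m=\text{the integer nearest to }\ \frac12\sum_{\lambda}f\!\left(\frac{|\lambda|^2}{(M-1)(1+\delta)\hat\nu}\right), \tag{11}$$
where $\lambda$ runs over the eigenvalues of $\mathbf B$. We set $\hat m=0$ if $\hat\nu=0$.

**Theorem 2:** Let Assumptions 1 and 2 hold, and use in (6) any fixed $\ell>\ln(K^2/\nu)/\ln(1+\delta)$. With probability tending to one,
$$\#\{i:(M-1)s_i^2>(1+\delta)^2\nu\}\ \le\ \hat m\ \le\ \#\{i:(M-1)s_i^2>\nu\}. \tag{12}$$
In particular, $\Pr(\hat m>m)\to0$. The estimator is consistent if $m=0$ or $(M-1)s_m^2>(1+\delta)^2\nu$.

*Proof:* By Proposition 2, there is $\nu_*>\nu$ such that
$$\nu_*\le(1+\delta)\hat\nu\le(1+\delta)\nu+o_P(1)$$
with probability tending to one. Apply Theorem 1 with $t<\sqrt{(M-1)\nu_*}$. Values of modulus at most $t$ contribute nothing to (11). By (9), (10), and uniform continuity on bounded intervals, the quantity being rounded is
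$$\sum_{i=1}^m\chi\!\left(\frac{(M-1)s_i^2}{(1+\delta)\hat\nu}\right)+o_P(1).$$
Every summand lies in $[0,1]$. With probability tending to one, it equals one when $(M-1)s_i^2>(1+\delta)^2\nu$ and zero when $(M-1)s_i^2\le\nu$. ◇

The only prior information used is an upper bound on $K^2/\nu$, which enters logarithmically in the choice of $\ell$.

## V. Optimality of the Threshold

In white Gaussian noise, the largest singular value of the averaged record detects a signal as soon as $Ms^2>\nu$ [3]. Theorem 2 has $M-1$ in place of $M$. This raises two questions.

1. Can another rule recover the missing record?
2. Would knowledge of the noise law recover it?

In the worst case, both answers are negative.

**Theorem 3:** Let $M\ge2$, let $0<(M-1)s^2<\nu$, and suppose that $n/\min(p,N)\le\gamma$ for a constant $\gamma$. Consider testing $S=0$ against a random rank-one $S$ that has singular value $s$ and is independent of the noise. The test may use the laws of the noise and of $S$.

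1. If $K^2\ge64\gamma\nu$, there are such laws, satisfying Assumption 1 with $\nu_n\to\nu$, under which every test with vanishing false alarm probability has vanishing detection probability.
2. For every $\varepsilon>0$, there are a finite $K$ and such laws under which, for all large $n$, the two error probabilities of every test sum to at least $1-\varepsilon$.

The unfavorable noise is a centered superposition of many random rank-one interferences, each about as strong as the signal. The question then becomes whether one of these components recurs in all the records.

Let $G$ be a $q\times r$ standard Gaussian matrix with $r>q+1$, and put
$$\Gamma=GG^T,\qquad k=(r-q-1)/2,\qquad\kappa=2k/q.$$
The Wishart matrix $\Gamma$ has density proportional to $(\det\Gamma)^ke^{-\operatorname{tr}\Gamma/2}$ on positive definite matrices. For $|x|^2=q$, the likelihood ratio of $\Gamma+xx^T$ with respect to $\Gamma$ is therefore
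$$L_x(\Gamma)=e^{q/2}(1-x^T\Gamma^{-1}x)_+^k.$$

*Proposition 4:* If $|x|^2=|x'|^2=q$ and $\alpha=x^Tx'/q\in(-1,1)$, then
$$\mathbb E(L_xL_{x'})\le(1+1/\kappa)^3\,(1-\alpha^2)^{-q/(2\kappa+4)}. \tag{13}$$

*Proof:* See Appendix B.

*Proof of Theorem 3:* Fix an integer $b\ge1$, and take
$$q=\lfloor\min(p,N)/b\rfloor,\qquad r=\lfloor q\nu/s^2\rfloor.$$
Then $\kappa\to\nu/s^2-1>M-2$. Thus $\kappa$ has a positive limit, and $\theta=M/(\kappa+2)$ has a limit smaller than one.

Let each noise record have $b$ independent diagonal blocks distributed as $(s/q)(\Gamma-rI)$, and zeros elsewhere. Since
$$\mathbb E[(\Gamma-rI)W(\Gamma-rI)]=r\,[(\operatorname{tr}W)I+W^T],$$
its level is $s^2r(q+1)/q^2\to\nu$. Place the signal $(s/q)xx^T$ in a uniformly chosen block, with $x$ uniform on the sphere of radius $\sqrt q$.

For one block, the likelihood ratio of the $M$ records is $L=\mathbb E_x\prod_jL_x(\Gamma_j)$. The overlap $\alpha$ of two independent directions has density proportional to $(1-\alpha^2)^{(q-3)/2}$. By (13), for large $q$,
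$$\mathbb EL^2\le(1+1/\kappa)^{3M}\,\frac{\int_{-1}^1(1-\alpha^2)^{((1-\theta)q-3)/2}\,d\alpha}{\int_{-1}^1(1-\alpha^2)^{(q-3)/2}\,d\alpha}.$$
The ratio of these beta integrals is $(1-\theta)^{-1/2}+o(1)$. Hence $\mathbb EL^2\le C_0$ for large $n$, with $C_0$ independent of $b$.

Under $S=0$, the full likelihood ratio is the average of $b$ independent copies of $L$. It has mean one and variance at most $C_0/b$. By the Cauchy–Schwarz inequality, the detection and false alarm probabilities of every test satisfy
$$P_D\le\sqrt{(1+C_0)P_F},\qquad P_D-P_F\le\sqrt{C_0/b}. \tag{14}$$

It remains to enforce (2). Replace each $G$ by its Frobenius projection $\hat G$ onto the convex set $\{\|G\|\le2(\sqrt q+\sqrt r)\}$, and use the blocks $(s/q)(\hat G\hat G^T-\mathbb E\hat G\hat G^T)$. Gaussian concentration gives
$$\Pr(\|G\|>\sqrt q+\sqrt r+u)\le e^{-u^2/2}.$$
So $\hat G=G$ except with exponentially small probability, and the noise level changes by $o(1)$. The new centering is the same deterministic shift under both hypotheses. Thus (14) holds up to $o(1)$.

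The projection is 1-Lipschitz, so the new noise has Lipschitz constant at most
$$4(s/q)(\sqrt q+\sqrt r)\le8\sqrt{\nu/q}.$$
Taking $b=1$ proves the first claim. Taking $b>C_0/\varepsilon^2$ proves the second. ◇

Since $\delta$ in Theorem 2 is arbitrary, Theorems 2 and 3 identify the threshold. For $n/\min(p,N)\le\gamma$ and each fixed $K$ with $K^2\ge64\gamma\nu$, consistent detection over the whole class is possible above, and impossible below,
$$\boxed{\,s^2=\frac{\nu}{M-1}\,}. \tag{15}$$

## VI. Relation to Other Detection Schemes

*Rules based on the average.* In the setting of [9], the AIC and MDL rules use the records only through their sum. No rule with that property works in the present class, at any fixed signal energy. To see this, let $p$ and $N$ be comparable, let $u$ be a unit vector, and take
$$S=0,\qquad E_j=n^{-1/2}G_j+s\sqrt{M/N}\,uh_j^T,$$
where $G_j$ and $h_j$ are independent and standard Gaussian. This noise satisfies Assumption 1 for a suitable $K$, and its level differs from that of $n^{-1/2}G_j$ by $o(1)$. Yet the averaged record has the same law as it would under the white noise $n^{-1/2}G_j$ with a common signal $suh^T/\sqrt N$, where $h$ is standard Gaussian.

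*Gaussian noise.* The Gaussian noise with the same covariance as one Wishart block of Section V is a Wigner matrix. For it, the largest eigenvalue of the average detects the signal when $Ms^2>\nu$ [7]. Thus Gaussian noise is not the least favorable noise with a given covariance. Sharp thresholds for multiview models with Wigner or white noise are given in [11], [23].

*Structured unknown noise.* Existing methods exploit independent entries [15], conditions on the noise spectrum and its orientation relative to the signal [10], or independent noise-only snapshots [17].

The use of two records through an asymmetric matrix is due to Chen, Cheng, and Fan [8]. Bao, Cheong, and Li [2] proved that $Y_1Y_2^T$ reveals signals with $s^2>\nu$ when the noise is a matrix of independent entries multiplied by a finite-rank perturbation of the identity. They left a general spatial covariance for future work. For $M=2$, the squares of the nonzero eigenvalues of (7) are eigenvalues of $Y_1Y_2^T$. Theorem 1 thus gives that threshold under general space–time dependence satisfying (2), and Theorem 3 proves it minimax among all tests. For even $M$, averaging two halves and applying the two-record method requires $s^2>2\nu/M$, which (15) improves by the factor $2(M-1)/M$. The results of [2] also include fluctuations, growing noise spikes, and some entry laws outside Assumption 1. We do not treat these.

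*Sources of the methods.* The matrix (7) is a nonbacktracking operator. Such operators are used in community detection [14] and, with matrix weights, in [4]. The determinant argument for Theorem 1 follows Tao [21]. The second moment method in Theorem 3 is standard for spiked models [19].

Proposition 3 is a random matrix form of Haagerup's inequality [12], and the decomposition in its proof is modeled on the one for free products [20]. For Gaussian matrices, norm bounds of this kind can be obtained from strong asymptotic freeness [1], [13]. Estimate (A-6) below is related to the bounds on crossings in [1]. What we add is the construction of the required projections from condition (2) alone.

## VII. Conclusion

For a signal of fixed rank in large data matrices, we have found the exact detection threshold over zero-mean Lipschitz functions of Gaussian noise, provided the dimensions are comparable and the Lipschitz bound is not too small. In the worst case, $M$ records in this class are worth $M-1$ records in white Gaussian noise of the same level. The threshold is attained, to any prescribed margin, by never multiplying a record directly by itself.

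The results are asymptotic and do not describe the behavior exactly at the threshold. Discrete and heavy-tailed noises are not covered. The unfavorable law in Section V is non-Gaussian, so the exact threshold for Gaussian noise of unknown covariance remains open.

## Appendix A

*Proofs of Propositions 1 and 3:* We regard the random matrices as multiplication operators on vector-valued polynomials of low degree. On that space, different records are associated with almost orthogonal subspaces.

**1) Truncation.** Gaussian concentration [5] and $1/4$-nets of the two unit spheres give
$$\Pr(\|E_j\|>u)\le9^n\exp(-nu^2/8K^2).$$
This proves the first claim of Proposition 1.

Project $E_j$, in Frobenius distance, onto $\{\|E\|\le5K\}$, and subtract the mean. Assumption 1 is preserved, and the operator norm of the change tends to zero in mean square. Thus $\nu_n$ and each $\tau_\ell$ change by $o(1)$, and each fixed product changes by $o_P(1)$ in norm. We may therefore assume that $\|X_j\|\le10K$ everywhere.

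Call an $n\times n$ matrix function $F$ of $g=(g_1,\dots,g_M)$ *regular* if $\|F\|\le C$ and $F$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm. Fixed sums and products of regular functions are regular. Let $\partial_\alpha$ denote differentiation in a coordinate of $g$. At each point of differentiability, and for every unit vector $y$, each of the $n$ coordinates of $Fy$ has gradient of length at most $Cn^{-1/2}$. Hence
$$\sum_\alpha|(\partial_\alpha F)y|^2\le C. \tag{A-1}$$

**2) Reduction to low degree.** For $\mathbb R^n$-valued functions of $g$, write
$$\langle\xi,\zeta\rangle=\mathbb E\,\xi^T\zeta,\qquad\|\xi\|_2^2=\langle\xi,\xi\rangle,\qquad\|\nabla\xi\|_2^2=\sum_\alpha\|\partial_\alpha\xi\|_2^2.$$
Let $D=\lceil\sqrt n\rceil$. Let $\mathcal H$ be the space of such functions that are polynomials of degree at most $D$ in each $g_j$, and let $P$ be the orthogonal projection onto $\mathcal H$. The Hermite expansion gives
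$$\|(I-P)\xi\|_2^2\le D^{-1}\|\nabla\xi\|_2^2,\qquad\|\nabla_{g_j}\zeta\|_2^2\le D\|\zeta\|_2^2\quad(\zeta\in\mathcal H). \tag{A-2}$$
For a matrix function $F$, let $\tilde F=PFP$ act on $\mathcal H$, and put $x_j=\tilde X_j$. Deterministic matrices commute with $P$.

*Lemma 1:* Let $F(X)$ be a fixed real noncommutative polynomial in the $X_j$, and let $F(x)$ be the same polynomial in the $x_j$. For Lipschitz $\xi$,
$$\|F(X)\xi-F(x)P\xi\|_2\le Cn^{-1/4}(\|\xi\|_2+\|\nabla\xi\|_2). \tag{A-3}$$
Moreover, the norm of the random matrix $F(X)$ satisfies $\|F(X)\|\le\|F(x)\|+o_P(1)$.

*Proof:* By (A-1), multiplication by $X_j$ increases $\|\xi\|_2+\|\nabla\xi\|_2$ by at most a constant factor. For $\zeta\in\mathcal H$,
$$X_j\xi-x_j\zeta=(I-P)X_j\xi+PX_j(\xi-\zeta).$$
Induction on the length of a monomial, together with (A-2), proves (A-3).

For the second claim, put
$$Q=F(X)^TF(X),\qquad\beta=\ln^2n,\qquad\Xi=e^{\beta Q}/\|e^{\beta Q}\|_F.$$
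The entropy of a distribution on $n$ points is at most $\ln n$, so
$$\|F(X)\Xi\|_F^2=\frac{\operatorname{tr}(Qe^{2\beta Q})}{\operatorname{tr}e^{2\beta Q}}\ge\|Q\|-\frac{\ln n}{2\beta}.$$
In an eigenbasis of $Q$, with eigenvalues $\lambda_a$, the divided difference formula gives
$$|(\partial_\alpha e^{\beta Q})_{ab}|\le\beta\,|(\partial_\alpha Q)_{ab}|\max(e^{\beta\lambda_a},e^{\beta\lambda_b}).$$
Since $Q$ is symmetric and regular, (A-1) implies
$$\sum_\alpha\|\partial_\alpha\Xi\|_F^2\le\frac{\sum_\alpha\|\partial_\alpha e^{\beta Q}\|_F^2}{\|e^{\beta Q}\|_F^2}\le C\beta^2.$$
Applying (A-3) to the columns of $\Xi$ and summing squares, we obtain
$$\mathbb E\|F(X)\|^2\le\big(\|F(x)\|+C\beta n^{-1/4}\big)^2+\frac1{2\ln n}.$$
Finally, $\|F(X)\|$ is $Cn^{-1/2}$-Lipschitz, so its variance tends to zero. ◇

**3) Almost orthogonal projections.** For operators on $\mathcal H$, the sign $\approx$ means that the difference has norm $o(1)$. A sequence of deterministic matrices is called bounded if its operator norms are bounded.

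*Lemma 2:* For each $j$, take a fixed number of symmetric, zero-mean, regular functions of $g_j$. There are orthogonal projections $\pi_j$ on $\mathcal H$ that annihilate constant vectors and satisfy
$$\pi_j^\perp\tilde F\pi_j^\perp\approx0,\qquad\pi_jW\pi_k\approx0\quad(j\ne k). \tag{A-4}$$
Here $\pi_j^\perp=I-\pi_j$, $F$ is any of the chosen functions of $g_j$, and $W$ is any bounded deterministic matrix.

*Proof:* For a chosen $F$ and a coordinate $\alpha$ of $g_j$, define the symmetric matrix
$$T_\alpha(g_j)=\int_0^1\mathbb E_{g'}(\partial_\alpha F)\big(ug_j+\sqrt{1-u^2}\,g'\big)\,du,$$
where $g'$ is an independent copy of $g_j$. The Gaussian covariance identity [18] states that $\mathbb E(F\varphi)=\sum_\alpha\mathbb E(T_\alpha\partial_\alpha\varphi)$ for scalar polynomials $\varphi$. Regularity gives, pointwise and for every vector $h$,
$$\Big\|\sum_\alpha h_\alpha T_\alpha\Big\|_F\le Cn^{-1/2}|h|. \tag{A-5}$$
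Applying the identity to products of coordinates of two elements of $\mathcal H$, we find
$$\tilde F=a+a^*,\qquad a=\sum_\alpha\tilde T_\alpha\partial_\alpha.$$

Let $a'=\sum_\beta\tilde T'_\beta\partial_\beta$ be obtained in the same way from a function of $g_k$, where $k\ne j$ and $\beta$ now indexes the coordinates of $g_k$. The space $\mathcal H$ is the tensor product of $\mathbb R^n$ with one scalar polynomial space for each record. The operator $\partial_\alpha$ acts only on the $j$th factor, and $\partial_\beta^*$ acts only on the $k$th. Therefore
$$aWa'^*=\sum_{\alpha,\beta}\partial_\beta^*\,\tilde T_\alpha W\tilde T'_\beta\,\partial_\alpha.$$
The projection between $T_\alpha$ and $T'_\beta$ truncates only in $g_k$. That truncation commutes with $T_\alpha W$ and is absorbed by the projection on the left. Thus, for $\xi,\zeta\in\mathcal H$,
$$\langle\xi,aWa'^*\zeta\rangle=\mathbb E\sum_{\alpha,\beta}(\partial_\beta\xi)^TT_\alpha WT'_\beta\,\partial_\alpha\zeta.$$

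At a fixed point $g$, define the arrays
$$\mathsf u_{ile}=\sum_\alpha(T_\alpha)_{il}(\partial_\alpha\zeta)_e,\qquad\mathsf v_{il'e}=\sum_\beta(T'_\beta)_{l'e}(\partial_\beta\xi)_i.$$
The integrand equals $\sum_{i,l,l',e}\mathsf u_{ile}W_{ll'}\mathsf v_{il'e}$, whose modulus is at most $\|W\|\,|\mathsf u|\,|\mathsf v|$. Apply (A-5) to $\mathsf u$ for each fixed $e$, and to $\mathsf v$ for each fixed $i$. This gives
$$|\mathsf u|\le Cn^{-1/2}|\nabla_{g_j}\zeta|,\qquad|\mathsf v|\le Cn^{-1/2}|\nabla_{g_k}\xi|.$$
By (A-2) and the Cauchy–Schwarz inequality,
$$\|aWa'^*\|\le C\|W\|D/n. \tag{A-6}$$

Stack the operators $a$ belonging to record $j$ into a column $\mathbf a_j$. Let $\pi_j$ be the spectral projection of $\mathbf a_j^*\mathbf a_j$ for the eigenvalues greater than $n^{-1/4}$. It annihilates constants because $\mathbf a_j$ does. We have $\|\mathbf a_j\pi_j^\perp\|\le n^{-1/8}$, which proves the first relation in (A-4).

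Also $\pi_j=R_j\mathbf a_j$ for an operator $R_j$ of norm at most $n^{1/8}$. Hence (A-6) gives
$$\|\pi_jW\pi_k\|=\|R_j\mathbf a_jW\mathbf a_k^*R_k^*\|\le C\|W\|n^{-1/4}.\qquad◇$$

We apply Lemma 2 to the functions $X_j$ and $X_jWX_j-\eta(W)$, with $W$ in a fixed finite list of bounded symmetric matrices. For these $W$,
$$\pi_j^\perp x_j\pi_j^\perp\approx0,\qquad\pi_j^\perp P X_jWX_jP\pi_j^\perp\approx\pi_j^\perp\eta(W)\pi_j^\perp. \tag{A-7}$$

**4) Proof of Proposition 1.** Use the list $I,\eta(I),\dots,\eta^{\ell-1}(I)$, which is bounded by (4). Put
$$\xi_i=X_{j_i}\cdots X_{j_\ell}y,\qquad\zeta_i=x_{j_i}\cdots x_{j_\ell}y,\qquad\xi_{\ell+1}=\zeta_{\ell+1}=y.$$
All the errors below are uniform in the unit vectors $y,y'$. By (A-3), $\|\xi_i-\zeta_i\|_2\to0$.

We have $\pi_{j_\ell}y=0$. If $\|\pi_{j_i}\zeta_{i+1}\|_2\to0$, then (A-7) gives $\|\pi_{j_i}^\perp\zeta_i\|_2\to0$. Since the word is reduced, (A-4) then gives $\|\pi_{j_{i-1}}\zeta_i\|_2\to0$ when $i>1$. By downward induction, these relations hold for every $i$. In particular,
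$$\mathbb E\,y'^TX_Jy=\langle y',\pi_{j_1}\zeta_1\rangle+o(1)=o(1).$$
The second relation in (A-7) also gives, for $W=\eta^{i-1}(I)$,
$$\langle\xi_i,W\xi_i\rangle=\langle\xi_{i+1},\eta(W)\xi_{i+1}\rangle+o(1).$$
Iterating, we find $\mathbb E|X_Jy|^2=y^T\eta^\ell(I)y+o(1)$. Averaging over an orthonormal basis yields $n^{-1}\mathbb E\|X_J\|_F^2=\tau_\ell+o(1)$.

Both random quantities in (5) have Lipschitz constants tending to zero. Their variances therefore vanish, and (5) follows. ◇

**5) Proof of Proposition 3.** Use the single matrix
$$W=\sum_{k\ge0}(\nu')^{-k}\eta^k(I).$$
By (4), for large $n$ it satisfies $I\preceq W\preceq CI$. Also, $\eta(W)=\nu'(W-I)\preceq\nu'W$. Define
$$c_j=\pi_jx_j\pi_j^\perp,\qquad d_j=\pi_jx_j\pi_j.$$
By (A-7), $x_j\approx c_j+d_j+c_j^*$ and $c_j\approx x_j\pi_j^\perp$. Let $\mathbf x,\mathbf c,\mathbf d$ be the corresponding block diagonal operators on $\mathcal H^M$, and let $\mathbf A=A\otimes I$.

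Because $A$ has zero diagonal and $\pi_j\pi_k\approx0$ for $j\ne k$, the four products
$$\mathbf c^*\mathbf A\mathbf c,\qquad\mathbf c^*\mathbf A\mathbf d,\qquad\mathbf d\mathbf A\mathbf c,\qquad\mathbf d\mathbf A\mathbf d$$
are all $\approx0$. Only $2\ell+1$ terms therefore survive in the expansion of the $\ell$th power:
$$(\mathbf{xA})^\ell\approx\sum_{i=0}^{\ell}(\mathbf{cA})^i(\mathbf c^*\mathbf A)^{\ell-i}+\sum_{i=0}^{\ell-1}(\mathbf{cA})^i\,\mathbf{dA}\,(\mathbf c^*\mathbf A)^{\ell-1-i}. \tag{A-8}$$

To bound the factors, write $\|\xi\|_W^2=\langle\xi,W\xi\rangle$. The range of $\mathbf{cA}$ lies in the subspace of vectors $\zeta=(\zeta_1,\dots,\zeta_M)$ with $\pi_k\zeta_k=\zeta_k$ for all $k$. For such a vector, $(\mathbf{cA}\zeta)_j=c_j\omega_j$, where $\omega_j=\sum_{k\ne j}\zeta_k$.

Since $P$ commutes with $W\succeq0$, we have $x_jWx_j\preceq PX_jWX_jP$. Using (A-7) first and (A-4) second, we obtain
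$$\begin{aligned}\|c_j\omega_j\|_W^2&\le\nu'\|\pi_j^\perp\omega_j\|_W^2+o(1)\|\zeta\|_2^2\\&=\nu'\sum_{k\ne j}\|\zeta_k\|_W^2+o(1)\|\zeta\|_2^2.\end{aligned}$$
Now sum over $j$. Each $k$ is counted $M-1$ times. Thus, on this invariant subspace, $\mathbf{cA}$ has weighted norm at most $\rho+o(1)$, where $\rho=\sqrt{(M-1)\nu'}$.

The weighted and ordinary norms are uniformly equivalent. Hence, for each fixed $i$,
$$\|(\mathbf{cA})^i\|\le C\rho^i+o(1),$$
with $C$ independent of $i$. For $i\ge1$, the adjoint of $(\mathbf c^*\mathbf A)^i$ is $\mathbf A(\mathbf{cA})^{i-1}\mathbf c$, so it obeys a bound of the same form. By (A-8),
$$\|(\mathbf{xA})^\ell\|\le C\ell\rho^\ell+o(1),$$
with $C$ independent of $\ell$.

Each block of $\mathbf B_0^\ell$ is a fixed polynomial in the $X_j$, and the corresponding block of $(\mathbf{xA})^\ell$ is the same polynomial in the $x_j$. Lemma 1, applied to these $M^2$ blocks, completes the proof. ◇

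## Appendix B

*Proof of Proposition 4:* Since $L_{-x}=L_x$, we may assume that $\alpha\ge0$. Let the columns of the $q\times2$ matrix $O$ be an orthonormal basis of the span of $x,x'$, chosen so that the two vectors have coordinates
$$x_\pm=\sqrt{q/2}\,\big(\sqrt{1+\alpha},\ \pm\sqrt{1-\alpha}\big)^T.$$
The matrix $V=(O^T\Gamma^{-1}O)^{-1}$ is $2\times2$ Wishart with identity scale and $r-q+2$ degrees of freedom [16, Th. 3.2.11]. Its density is proportional to $e^{H_0(V)}$, where
$$H_0(V)=k\ln\det V-\tfrac12\operatorname{tr}V.$$
Thus $\mathbb E(L_xL_{x'})=\int e^{H}\big/\int e^{H_0}$, where
$$H(V)=H_0(V)+q+k\sum_\pm\ln(1-x_\pm^TV^{-1}x_\pm).$$
The numerator is integrated over the convex set on which $V\succ x_+x_+^T$ and $V\succ x_-x_-^T$.

The function $H-H_0$ is concave, because $V\mapsto x_\pm^TV^{-1}x_\pm$ is convex. So $H$ is strictly concave. It tends to $-\infty$ at the boundary and at infinity, and therefore has a unique maximizer $V_*$. Bounding $H-H_0$ by its tangent at $V_*$ gives
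$$H(V)\le H(V_*)+k\big[\ln\det(V_*^{-1}V)-\operatorname{tr}(V_*^{-1}V)+2\big].$$
The same formula holds with equality for $H_0$ and its maximizer $V_0=\kappa qI$. The substitution $V=V_*^{1/2}V'V_*^{1/2}$ has Jacobian $(\det V_*)^{3/2}$. Making the analogous substitution in the denominator, we obtain
$$\mathbb E(L_xL_{x'})\le e^{\Delta}\left(\frac{\det V_*}{\det V_0}\right)^{3/2},\qquad\Delta=H(V_*)-H_0(V_0). \tag{B-1}$$

Reflection of the second coordinate exchanges $x_+$ and $x_-$. By uniqueness, $V_*$ is diagonal. Write a diagonal matrix as $V=q\mu\operatorname{diag}(1+t,1-t)$. Then
$$x_\pm^TV^{-1}x_\pm=\frac{\mu_0}{\mu},\qquad\mu_0=\frac{1-\alpha t}{1-t^2}.$$
For fixed $t$, the terms of $H$ that depend on $\mu$ are $\kappa q\ln(\mu-\mu_0)-q\mu$. They are maximized at $\mu=\mu_0+\kappa$. Substitution yields
$$\frac{2\Delta}q=\max_{|t|<1}\left\{\frac{2t(\alpha-t)}{1-t^2}+\kappa\ln(1-t^2)\right\}. \tag{B-2}$$
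The expression in braces vanishes at $t=0$ and is negative outside $[0,\alpha]$. The maximizer thus lies in $[0,\alpha]$, where $\mu_0\le1$. Consequently,
$$\det V_*/\det V_0\le(1+1/\kappa)^2. \tag{B-3}$$

Finally, put $\varphi(t)=-\ln(1-t^2)$ and $h=\sqrt\varphi$ on $[0,1)$. The function $h$ is convex, because $\varphi(t)\ge t^2$ implies
$$2\varphi\varphi''-(\varphi')^2=\frac{4[(1+t^2)\varphi-t^2]}{(1-t^2)^2}\ge0.$$
Hence $h'(t)(\alpha-t)\le h(\alpha)-h(t)$. For $t\in[0,\alpha]$, the expression in (B-2) equals
$$2h(t)h'(t)(\alpha-t)-\kappa h(t)^2\le2h(t)h(\alpha)-(\kappa+2)h(t)^2\le\frac{h(\alpha)^2}{\kappa+2}.$$
Therefore $e^\Delta\le(1-\alpha^2)^{-q/(2\kappa+4)}$. Together with (B-1) and (B-3), this proves (13). ◇
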